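# Smooth pasting outside a polar set and piecewise classical viscosity solutions to the optimal switching problem in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2025) studies a one-dimensional optimal switching problem with simultaneous multiple switches. Under a structural assumption on the switching regions, that paper shows that classical solutions lying above the obstacle and pasted differentiably at every free boundary point form a viscosity solution.

We give a necessary and sufficient condition in every dimension $d$, without the structural assumption and without any regularity of the free boundary. The state process is a nondegenerate diffusion with smooth coefficients, common to all regimes. The rewards are locally Hölder, the switching cost is a positive constant, and the number of switches may be finite or infinite.

A continuous piecewise classical candidate lying above its obstacles is a viscosity solution if and only if it is differentiable outside a polar set and an explicit inequality between the rewards holds inside its switching regions. No nonpolar Borel set can be exempted in all problems. For $d\le2$, away from ties between switches, it is enough to check pasting almost surely at the exit point of the continuation region. For every $d\ge3$ this almost sure test fails in general, but it is valid for locally Lipschitz candidates.

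## 1 Introduction

Viscosity solutions give a meaning to Hamilton–Jacobi–Bellman equations whose solutions are not twice differentiable (Crandall, Ishii and Lions (1992)). Optimal switching is a typical application. The value function solves a linear equation on the continuation region and equals an obstacle on the switching region. In models of entry and exit or of pair trading, one usually constructs a candidate piece by piece and joins the pieces by the smooth pasting condition. One must then show that the result solves the variational inequality on the whole space.

In dimension one, smooth pasting for switching problems was proved by Pham (2007). Solutions were constructed by Pham, Ly Vath and Zhou (2009) and Bayraktar and Egami (2010), and Lamberton and Zervos (2013) characterized the value of optimal stopping. Suzuki (2021) allows several switches at the same instant. Theorem 3.2 of Suzuki (2025), which is our starting point, shows that a piecewise classical candidate on $\mathbb R$ is a viscosity solution if it is differentiable at every free boundary point. It assumes that certain reference regions are disjoint and contain the corresponding switching regions.

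In higher dimensions the usual sufficiency results also restrict the free boundary. Brekke and Øksendal (1991, 1994) use $C^1$ candidates and Lipschitz boundaries. The formula of Peskir (2007) needs a graph that gives a semimartingale when evaluated along the process. Cai and De Angelis (2023) use $C^1$ functions and monotone graphs. In a planar problem, Wang, Yu and Liang (2026) impose pasting almost everywhere with respect to length, together with a regularity hypothesis on the boundary. Necessity of $C^1$ pasting is studied by De Angelis and Peskir (2020).

In potential theory, the closest result is the Radó-type theorem of Král (1983): a $C^1$ function that is harmonic off its zero set is harmonic. See Juutinen and Lindqvist (2005) and Dinew and Dinew (2021) for extensions.

We determine how much of an arbitrary free boundary has to be checked. Suppose that the diffusion is nondegenerate with smooth coefficients, and that the candidate satisfies a reward inequality (R), which every solution satisfies. We prove the following.

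1. Pasting outside a polar set is necessary and sufficient, in every dimension (Theorem 3.2). No nonpolar Borel set can be exempted in all problems (Theorem 4.1).
2. Away from ties between switches, pasting at almost every exit point suffices if the candidate is pointwise Lipschitz outside a polar set (Theorem 3.2).
3. The Lipschitz proviso can be dropped if $d\le2$ (Theorem 3.2), and it cannot be dropped for any $d\ge3$ (Theorem 4.2).

Closed polar sets are classically removable. Our exceptional set need not be closed and may be dense in the free boundary, so there may be no piece of the boundary to which Král's theorem applies. The main step is Proposition 3.2, which to our knowledge is new even for the Laplacian when $d\ge3$. The third statement rests on two theorems of Wolff (1993, 1995) on harmonic measure.

Section 2 sets out the assumptions, the regions and the results that we quote. Section 3 proves the necessary conditions and then the sufficient ones. Section 4 applies them to a model with several spreads and gives the counterexamples. Section 5 concludes.

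## 2 Assumptions for the Switching Problem

### 2.1 Variational Inequalities and Candidates

Let $\mathbb I$ be a finite set of regimes. From $\xi\in\mathbb I$ one may switch to any regime in a given set $\mathcal A(\xi)\subset\mathbb I\setminus\{\xi\}$, at cost $K>0$. The discount rate is $\delta>0$ and the running reward is $f(z,\xi)$. The state $Z$ is a diffusion in $\mathbb R^d$, defined up to its explosion time, with generator
$$\mathcal L=\sum_{i,j}a_{ij}\partial_{ij}+\sum_i b_i\partial_i .$$

**Assumption 2.1 (Coefficients).** The functions $a,b$ are $C^\infty$, and $a(z)$ is symmetric positive definite for every $z$. Each $f(\cdot,\xi)$ is locally Hölder continuous. ◀

This assumption is in force except in Proposition 3.1. The number $n$ of remaining switches either ranges over $\{0,\dots,\bar n\}$ or equals $\infty$, with $\infty-m=\infty$. For a family $u=(u^\xi_n)$ of continuous functions on $\mathbb R^d$, put
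$$F_\xi[V]=\delta V-\mathcal LV-f(\cdot,\xi),\qquad 
\varphi^\xi_n=\max_{\eta\in\mathcal A(\xi)}\{u^\eta_{n-1}-K\},$$
where $\varphi^\xi_n=-\infty$ if $n=0$ or $\mathcal A(\xi)=\emptyset$. We call $u$ a *viscosity solution* if, for every $(\xi,n)$,
$$\min\{F_\xi[u^\xi_n],\;u^\xi_n-\varphi^\xi_n\}=0\quad\text{on }\mathbb R^d \tag{1}$$
in the viscosity sense. Whenever the value function is the unique solution of (1) in a growth class, as in Suzuki (2021, 2025), our results identify it within that class. Our proofs do not use uniqueness.

The continuation and switching regions of $u$ are
$$\mathcal C^\xi_n=\{u^\xi_n>\varphi^\xi_n\},\qquad 
\mathcal S^\xi_n=\{u^\xi_n=\varphi^\xi_n\},\qquad 
\mathcal S^{\xi\eta}_n=\{u^\xi_n=u^\eta_{n-1}-K\}\quad(\eta\in\mathcal A(\xi)).$$
The *tie set* $\mathcal T^\xi_n$ consists of the points that lie in $\mathcal S^{\xi\eta}_n$ for at least two different $\eta$.

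**Definition 2.1 (Piecewise classical candidate).** A continuous family $u$ is a *candidate* if, for every $(\xi,n)$,
$$u^\xi_n\ge\varphi^\xi_n\ \text{ on }\mathbb R^d,\qquad u^\xi_n\in C^2(\mathcal C^\xi_n),\qquad F_\xi[u^\xi_n]=0\ \text{ on }\mathcal C^\xi_n. \qquad ◀$$

Nothing is assumed about $\partial\mathcal C^\xi_n$ or about the derivatives near it.

### 2.2 Chains of Simultaneous Switches and Reference Regions

Fix a candidate and a pair $(\xi,n)$. Call $(\eta,m)$ *feasible* if $\eta$ can be reached from $\xi$ by exactly $m$ switches. Here $1\le m\le n$ if $n$ is finite, and $1\le m<|\mathbb I|$ if $n=\infty$. For feasible $(\eta,m)$ put $\psi_{\eta,m}=u^\eta_{n-m}-mK$. Iterating the obstacle inequality gives
$$\psi_{\eta,m}\le\varphi^\xi_n\le u^\xi_n.$$
Following Suzuki (2021), define
$$\mathcal O^{\xi\eta}_{n,m}=\mathcal C^\eta_{n-m}\cap\{u^\xi_n=\psi_{\eta,m}\},\qquad
\mathcal Q^{\xi\eta}_m=\{z: f(z,\eta)-f(z,\xi)\ge m\delta K\}.$$
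On $\mathcal C^\eta_{n-m}$ the function $\psi_{\eta,m}$ is $C^2$, and
$$F_\xi[\psi_{\eta,m}]=f(\cdot,\eta)-f(\cdot,\xi)-m\delta K. \tag{2}$$
Our condition on the rewards is
$$\operatorname{Int}\mathcal O^{\xi\eta}_{n,m}\subset\mathcal Q^{\xi\eta}_m\quad\text{for all }(\xi,n)\text{ and all feasible }(\eta,m). \tag{R}$$

Let $j^\xi_n(z)$ be the number of feasible pairs with $u^\xi_n(z)=\psi_{\eta,m}(z)$. It vanishes exactly on $\mathcal C^\xi_n$.

**Lemma 2.1 (Reduction to one smooth obstacle).** Let $u$ be a candidate and $z\in\mathcal S^\xi_n$.

(i) The point $z$ lies in some $\mathcal O^{\xi\eta}_{n,m}$. For this pair and every small open ball $U$ centered at $z$, the function $\psi_{\eta,m}$ is $C^2$ near $\overline U$. Moreover, $j^\xi_n(x)\le j^\xi_n(z)$ on $U$, with strict inequality where $u^\xi_n(x)>\psi_{\eta,m}(x)$.

(ii) If $z\in\mathcal S^{\xi\eta}_n$, then $j^\eta_{n-1}(z)<j^\xi_n(z)$. ◀

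*Proof.* Starting from $(\xi,n)$, follow switches at which the obstacle inequality is an equality at $z$. For finite $n$ the chain stops at level $0$ at the latest. For $n=\infty$ it cannot repeat a regime, because $K>0$. It ends in a state whose continuation region contains $z$. The rest of (i) holds because continuation regions are open and strict inequalities persist near $z$.

For (ii), a pair $(\eta',m)$ counted by $j^\eta_{n-1}(z)$ gives a pair $(\eta',m+1)$ counted by $j^\xi_n(z)$. When $n=\infty$ this pair is feasible because a chain of equalities repeats no regime. The pair $(\eta,1)$ is counted in addition. ∎

### 2.3 Exceptional Sets and Quoted Results

We write $B(z,t)$ for the closed ball. A set $N$ is *polar* if, for every ball $U$, there is a finite measure $\nu$ such that
$$\int_0^1t^{1-d}\,\nu(B(z,t))\,dt=\infty\quad\text{for all }z\in N\cap U. \tag{3}$$
For $d\ge2$ this is the usual notion of zero logarithmic or Newtonian capacity. For $d=1$ only the empty set is polar.

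For a candidate we consider the Borel sets
$$\mathcal D^\xi_n=\{z: u^\xi_n\text{ is not differentiable at }z\},\qquad
\mathcal D^\xi_{n,\infty}=\Big\{z:\limsup_{x\to z}\frac{|u^\xi_n(x)-u^\xi_n(z)|}{|x-z|}=\infty\Big\}.$$
Clearly $\mathcal D^\xi_{n,\infty}\subset\mathcal D^\xi_n\subset\mathcal S^\xi_n$.

We use standard linear elliptic theory (Gilbarg and Trudinger (2001)), standard covering and differentiation theorems (Mattila (1995)), and the following results.

**Lemma 2.2 (Green functions: Hueber and Sieveking (1982), Ancona (1997)).** On balls contained in a fixed bounded set, the Dirichlet Green functions of $\mathcal L$ and $\Delta$ are comparable, with constants independent of the ball. ◀

Uniformity in the ball follows by rescaling. The case $d=1$ is elementary.

**Lemma 2.3 (Planar harmonic measure: Wolff (1993), Theorem 1 and Remark (1)).** The harmonic measure of any bounded planar domain is carried by a set of $\sigma$-finite length. ◀

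**Lemma 2.4 (Snowflakes: Wolff (1995); see also Lewis, Verchota and Vogel (2005)).** There is a bounded domain in $\mathbb R^3$, regular for the Dirichlet problem, whose harmonic measure $\omega$ satisfies
$$\liminf_{t\to0}\frac{\log\omega(B(z,t))}{\log t}>2\quad\text{for }\omega\text{-almost every }z. \qquad ◀$$

**Lemma 2.5 (Regular subsets: Ancona (1983), Hervé (1962)).** For $d\ge2$, every nonpolar compact set contains a nonempty compact set $S$ all of whose points are regular for $S$. Regularity is the same for $\mathcal L$ as for $\Delta$. ◀

## 3 Piecewise Classical Viscosity Solutions with an Exceptional Set

We first record the necessary conditions (Theorem 3.1) and treat candidates that are differentiable everywhere (Proposition 3.1). Both adapt known arguments. We then attach a measure to a failure of pasting and give conditions under which it vanishes (Lemma 3.2 and Proposition 3.2). Theorem 3.2 follows by induction along the chains of switches.

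### 3.1 Pasting at Every Point

Regularity of the following kind is well known; see Lenhart and Belbas (1983) and Pham (2007).

**Theorem 3.1 (Necessary conditions).** Every viscosity solution $u$ is a candidate and satisfies $\mathcal O^{\xi\eta}_{n,m}\subset\mathcal Q^{\xi\eta}_m$. Each $u^\xi_n$ belongs to $W^{2,p}_{\rm loc}(\mathbb R^d)$ for all $p<\infty$, and hence to $C^1(\mathbb R^d)$. ◀

*Proof.* The supersolution property gives $u^\xi_n\ge\varphi^\xi_n$, and $F_\xi[u^\xi_n]\ge0$ in the viscosity sense. For linear operators with smooth coefficients, viscosity inequalities with continuous right-hand sides also hold in distributions (Ishii (1995)). On $\mathcal C^\xi_n$ we have $F_\xi[u^\xi_n]=0$, so $u^\xi_n$ is $C^2$ there by Schauder regularity.

At $z\in\mathcal O^{\xi\eta}_{n,m}$ the function $\psi_{\eta,m}$ touches $u^\xi_n$ from below. By (2), $z\in\mathcal Q^{\xi\eta}_m$. A test function $\chi$ touching $u^\xi_n$ from above at $z$ also touches $\psi_{\eta,m}$ from above, so $(\delta\chi-\mathcal L\chi)(z)\le f(z,\eta)$. By Lemma 2.1(i),
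$$f(\cdot,\xi)\le\delta u^\xi_n-\mathcal Lu^\xi_n\le\max_\eta f(\cdot,\eta)\quad\text{on }\mathbb R^d,$$
in the viscosity sense and hence in distributions. Interior $L^p$ regularity completes the proof. ∎

The next proof uses the translation device of Barles and Georgelin (1995), in the spirit of Juutinen and Lindqvist (2005).

**Proposition 3.1 (Everywhere differentiable candidates).** Assume only that $a,b,f$ are continuous and that $a$ is nonnegative definite. A candidate that satisfies (R) and is differentiable everywhere is a viscosity solution. ◀

*Proof.* The subsolution property is immediate on both $\mathcal C^\xi_n$ and $\mathcal S^\xi_n$. We prove the viscosity inequality $F_\xi[u^\xi_n]\ge0$ at $z$ by induction on $j^\xi_n(z)$. It holds when $j^\xi_n(z)=0$.

Otherwise take $\psi=\psi_{\eta,m}$ and $U$ from Lemma 2.1(i), and put $w=u^\xi_n-\psi\ge0$. If $w$ vanishes near $z$, then (R) and (2) give the inequality. Suppose that it does not. By induction,
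$$\delta w-\mathcal Lw+F_\xi[\psi]\ge0\quad\text{in the viscosity sense on }U\cap\{w>0\}. \tag{4}$$

Assume that a $C^2$ function $\chi$ touches $w$ from below at $z$ and violates this inequality there. For $i=1,2$ and a small closed ball $B$ centered at $z$, put
$$\chi_i(x)=\chi(x)-i|x-z|^4,\qquad m_i(y)=\min_{x\in B}\{w(x)-\chi_i(x+y)\}.$$
As $y\to0$, the minimizers tend to $z$. By (4) and continuity, for small $y$ every minimizer $x$ is a zero of $w$. Hence $D\chi_i(x+y)=Dw(x)=0$. It follows that $m_i(y')\le m_i(y)+C|y'-y|^2$ for all small $y,y'$. So $m_i$ is constant near $0$, with value $m_i(0)=0$.

Taking $x=z$ in $m_1$ gives $\chi_1\le0$ near $z$. Thus $\chi_2<0$ in a punctured neighborhood of $z$. A minimizer $x$ for $m_2(y)$ satisfies $\chi_2(x+y)=0$, so $x=z-y$. Therefore $w(z-y)=0$ for all small $y$, a contradiction. ∎

**Remark 3.1 (The one-dimensional theorem).** Assumption 3.1 of Suzuki (2025) requires the sets $\mathcal Q^{\xi\eta}_1$, $\eta\in\mathcal A(\xi)$, to be disjoint, and $\mathcal S^{\xi\eta}_n\subset\mathcal Q^{\xi\eta}_1$. In Theorem 3.2 there, it is applied to the regions of the candidate. Summing the inequalities along a chain gives (R). Disjointness makes the tie set empty, so in the interior of $\mathcal S^\xi_n$ the candidate inherits differentiability from level $n-1$. That theorem is therefore a case of Proposition 3.1. ◀

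### 3.2 The Measure Created by a Failure of Pasting

In Sections 3.2 and 3.3, $U$ is an open ball and $w\ge0$ is continuous on $U$. We put $\Omega=\{w>0\}$ and $\Gamma=\{w=0\}$, and we assume
$$w\in W^{2,p}_{\rm loc}(\Omega)\ \text{ for all }p<\infty,\qquad |\mathcal Lw|\le1\ \text{ a.e. on }\Omega. \tag{5}$$
Let $h=\mathcal Lw$ on $\Omega$ and $h=0$ on $\Gamma$. Define $M(z,t)=\max_{B(z,t)}w$ and
$$E=\Big\{z\in\Gamma:\limsup_{t\to0}\frac{M(z,t)}t>0\Big\},\qquad 
E_\infty=\Big\{z\in\Gamma:\limsup_{t\to0}\frac{M(z,t)}t=\infty\Big\}.$$
Thus $E$ is the set of zeros at which $w$ is not differentiable. Positive constants $c,C$ depend only on $d$, $\mathcal L$ and $U$.

For $\varepsilon>0$ we fix a smooth convex function $\beta_\varepsilon$ with $\beta_\varepsilon=0$ on $[0,\varepsilon/2]$, $\beta_\varepsilon'=1$ on $[\varepsilon,\infty)$ and $\beta_\varepsilon''\le C/\varepsilon$. Note that $|\beta_\varepsilon(t)-t|\le\varepsilon$ for $t\ge0$.

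**Lemma 3.1 (Defect measure).** We have $w\in H^1_{\rm loc}(U)$ and $\mathcal Lw=h+\mu$, where $\mu\ge0$ is a Radon measure carried by $\Gamma$. This measure is singular with respect to Lebesgue measure and vanishes on polar sets. Put
$$q(z,t)=t^{1-d}\mu(B(z,t)).$$
Whenever the balls involved lie in $U$,
$$\int_0^tq(z,s)\,ds\le C\big(M(z,t)+t^2\big),\qquad t\,q(z,t)\le C\int_0^{2t}q(z,s)\,ds, \tag{6}$$
$$M(z,t)\le C\Big(\int_0^{2t}q(z,s)\,ds+t^2\Big)\qquad(z\in\Gamma). \tag{7}$$
If $w_B$ solves $\mathcal Lw_B=0$ in $B=B(z,t)$ with boundary values $w$, then
$$\int_B|w_B-w|\le Ct^2\big(\mu(B)+t^d\big). \tag{8}$$
◀

*Proof.* The functions $\beta_\varepsilon(w)$ belong to $W^{2,p}_{\rm loc}(U)$ and satisfy
$$\mathcal L\beta_\varepsilon(w)=\beta_\varepsilon'(w)h+\beta_\varepsilon''(w)\,aDw\cdot Dw\ge\beta_\varepsilon'(w)h\ge-1 .$$
Caccioppoli's inequality bounds them in $H^1_{\rm loc}$. Letting $\varepsilon\to0$ gives $w\in H^1_{\rm loc}$ and $\mu:=\mathcal Lw-h\ge0$. Clearly $\mu(\Omega)=0$.

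Let $G_B$ be the Green function of $\mathcal L$ in $B=B(z,t)$. The Riesz representation reads
$$w_B(x)-w(x)=\int_BG_B(x,y)\,\big(h(y)\,dy+\mu(dy)\big).$$
By Lemma 2.2, the integral of $G_B$ in either variable is at most $Ct^2$. This gives (8). The same lemma shows that $G_B(z,y)$ is comparable to $\int_{|y-z|}^ts^{1-d}ds$. Hence $\int G_B(z,y)\mu(dy)$ is comparable to $\int_0^tq(z,s)ds$.

Since $w_B(z)-w(z)\le M(z,t)$, we obtain the first inequality in (6). The second follows from $q(z,s)\ge2^{1-d}q(z,t)$ for $t\le s\le2t$. For (7), take $B=B(z,2t)$. Harnack's inequality gives $w\le w_B+Ct^2\le Cw_B(z)+Ct^2$ on $B(z,t)$, and $w_B(z)$ is estimated by the representation because $w(z)=0$.

At Lebesgue-almost every $z\in\Gamma$ we have $\mu(B(z,t))=O(t^d)$ and $|\Omega\cap B(z,t)|=o(t^d)$. At such a point (7) gives $M(z,t)=O(t^2)$. Testing the equation with a cutoff function yields
$$\mu(B(z,t))\le Ct^{-2}\int_{B(z,2t)}w+|\Omega\cap B(z,2t)|=o(t^d).$$
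So $\mu$ is singular.

Finally, let $\nu$ be a finite measure, $D\subset U$ compact and $t_0$ small. By Fubini's theorem and (6),
$$\int_D\int_0^{t_0}t^{1-d}\nu(B(z,t))\,dt\,\mu(dz)\le\int_{\{\operatorname{dist}(y,D)\le t_0\}}\int_0^{t_0}q(y,t)\,dt\,\nu(dy)<\infty.$$
Hence (3) can hold only on a $\mu$-null set. ∎

By (6),
$$q(z,t)\to0\quad\text{as }t\to0,\qquad\text{for every }z\in\Gamma\setminus E. \tag{9}$$

**Lemma 3.2 (Defect measure and exit points).** Let $\sigma$ be the exit time of $Z$ from $\Omega$.

(i) If $N\subset\Gamma$ is Borel and $\mathbb P_x(Z_\sigma\in N)=0$ for every $x\in\Omega$, then $\mu(N)=0$.

(ii) If $d\le2$ and $\mu(E)=0$, then $\mu=0$. ◀

*Proof.* (i) Let $\omega_x$ be the exit distribution from $\Omega$ for $\mathcal L_0=\operatorname{div}(aD\,\cdot)$. The operators $\mathcal L_0$ and $\mathcal L$ differ by a drift that is bounded on $U$. By Girsanov's theorem, $\omega_x(N)=0$ for all $x\in\Omega$.

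Take $\zeta\in C_c^\infty(U)$. Then $\zeta w\in H^1_0(\Omega)$, as it is the limit of $\zeta(w-\varepsilon)^+$. Also $\mathcal L_0(\zeta w)=\zeta\mu+k$, where $k\in L^2$ vanishes a.e. outside $\Omega$.

For $\chi\in C_c^\infty(\mathbb R^d)$, put $\hat\chi(x)=\int\chi\,d\omega_x$. This is the variational solution of the Dirichlet problem: $\mathcal L_0\hat\chi=0$ in $\Omega$ and $\hat\chi-\chi\in H^1_0(\Omega)$ (Fukushima, Oshima and Takeda (2011), Section 4.3). Therefore
$$\int\chi\zeta\,d\mu=-\int_\Omega\big(aD(\zeta w)\cdot D\chi+k\chi\big)=-\int_\Omega\big(aD(\zeta w)\cdot D\hat\chi+k\hat\chi\big)=-\int_\Omega k\hat\chi .$$
The second equality tests $\mathcal L_0(\zeta w)=k$ in $\Omega$ against $\hat\chi-\chi$. The third tests $\mathcal L_0\hat\chi=0$ against $\zeta w$. Thus $\zeta\mu=-\int_\Omega k(x)\,\omega_x\,dx$, which vanishes on $N$.

(ii) We first show that the exit distributions are carried by a set of $\sigma$-finite $\mathcal H^{d-1}$ measure. For $d=1$, take the endpoints of the components of $\Omega$.

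For $d=2$, assertion (ii) is local, so we may assume that $\overline U$ lies in an isothermal chart for the metric $a^{-1}$. In this chart $\mathcal L$ is a positive function times $\Delta$, plus a drift. By a time change and Girsanov's theorem, the exit distributions are equivalent to the ordinary harmonic measures. Now apply Lemma 2.3 to each of the countably many components of $\Omega$.

By (i), the same set carries $\mu$. By (9), $\mu$ has zero $(d-1)$-density $\mu$-almost everywhere. It therefore vanishes on sets of finite $\mathcal H^{d-1}$ measure (Mattila (1995), Theorem 6.9). So $\mu=0$. ∎

### 3.3 Growth of the Density

Throughout this subsection we assume $\mu(E)=0$. We show that a nonzero $\mu$ then forces $E_\infty$ to be nonpolar.

Three familiar devices are used. These are regularization on a Whitney cover (Stein (1970)), subharmonicity of functions of the gradient (as in Jones and Wolff (1988)), and the selection of doubling scales for a nondoubling measure (see Tolsa (2014)).

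Put $\Lambda=32$ and $\mathcal R=\{\Lambda^{-i}:i\in\mathbb Z\}$. Call $B(z,r)$ *balanced* if $z\in\Gamma$, $r\in\mathcal R$, $B(z,\Lambda r)\subset U$, $q(z,r)>0$ and
$$q(z,s)\le\Lambda^3q(z,r)\quad\text{for all }s\in\mathcal R,\ s\le\Lambda r.$$
Its *error* is $\kappa=r+r/q(z,r)$.

An upper bound for $q(z,\cdot)$ on $\mathcal R$ extends to intermediate radii at the cost of a factor $\Lambda^{d-1}$. For a balanced ball with $\kappa\le1$, (7) and (6) therefore give
$$M(z,16r)\le Cr\,q(z,r),\qquad \int_0^{2r}q(y,s)\,ds\le Cr\,q(z,r)\quad(y\in B(z,5r)). \tag{10}$$

**Lemma 3.3 (Points of high density).** There is $\varepsilon\in(0,1)$, depending only on $d,\mathcal L,U$, with the following property. Let $A\ge1$, and let $B(z,r)$ be balanced with error $\kappa\le\varepsilon/A^2$. Then the set
$$H=\{y\in\Gamma\cap B(z,4r):\ q(y,s)\ge A\,q(z,r)\text{ for some }s\in\mathcal R,\ s\le r\}$$
satisfies $\mu(H)\ge(\varepsilon/A)\,\mu(B(z,r))$. ◀

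*Proof.* No constant below depends on $A$ or $\varepsilon$. Replace $w$ by $w(z+rx)/(r\,q(z,r))$, rescale $\mathcal L$, $h$ and $\mu$ accordingly, and write $B_t=B(0,t)$. Then
$$\mu(B_1)=1,\qquad w\le C\ \text{ on }B_{16},\qquad |h|\le\kappa,\qquad |Da|+|Db|\le C\kappa .$$
The rescaled coefficients have uniform ellipticity and smoothness bounds. The additive terms $t^2$ in (7) and $t^d$ in (8) acquire a factor $\kappa$.

Suppose that $\mu(H)<\varepsilon/A$. We show that this is impossible for small $\varepsilon$.

*Step 1: regularization.* By Egorov's theorem there is a compact set $\Gamma_0\subset(\Gamma\cap B_4)\setminus(H\cup E)$ with $\mu(B_4\setminus\Gamma_0)<\varepsilon/A$, on which $M(y,t)/t\to0$ uniformly. It is nonempty because $\mu(B_1)=1$.

Put $\rho(x)=\operatorname{dist}(x,\Gamma_0)/100$. We use (7) for distances up to $1/2$ and the bound $w\le C$ for larger distances. This gives, on $B_4$,
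$$w\le CA\rho,\qquad w=o(\rho)\ \text{ uniformly as }\rho\to0. \tag{11}$$

Let $W=\operatorname{Int}B_3\setminus\Gamma_0$. Cover $W$ by balls $P_i=B(x_i,\rho_i)$, with $x_i\in W$ and $\rho_i=\rho(x_i)$, such that the balls $\frac15P_i$ are disjoint. The balls $10P_i$ lie in $B_4\setminus\Gamma_0$ and have bounded overlap, and $\rho$ is comparable to $\rho_i$ on $10P_i$.

Take a smooth partition of unity $(\chi_i)$ on $W$, subordinate to $(2P_i)$, with $|D^k\chi_i|\le C\rho_i^{-k}$ for $k\le3$. Let $w_i=w_{10P_i}$ be the replacement of Lemma 3.1. Define
$$V=\sum_i\chi_iw_i\ \text{ on }W,\qquad V=0\ \text{ on }\Gamma_0 .$$
The maximum principle, interior estimates and (11) give
$$0\le V\le C,\qquad |D^kV|\le CA\rho^{1-k}\quad(k=0,1,2)\quad\text{on }W. \tag{12}$$
They also give $V=o(\rho)$ and $DV=o(1)$ as $\rho\to0$. Thus $V\in C^1(\operatorname{Int}B_3)$, and $V$ and $DV$ vanish on $\Gamma_0$.

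*Step 2: $V$ is almost a solution.* Put $e_i=\rho_i^{-d}\mu(10P_i)+\kappa$. If $x\in2P_i\cap2P_l$, then $\mathcal L(w_i-w_l)=0$ on $B(x,\rho(x))$. Interior estimates and (8) give
$$|D^k(w_i-w_l)(x)|\le C\rho(x)^{2-k}(e_i+e_l)\qquad(k\le3).$$
On $W\cap2P_l$ we have $\mathcal LV=\sum_i\mathcal L\big(\chi_i(w_i-w_l)\big)$. Hence
$$|\mathcal LV|+\rho|D\mathcal LV|\le C\sum_ie_i\mathbf 1_{2P_i}.$$
Integrating, and using (8) once more for $V-w$, we get
$$\int_W\big(|\mathcal LV|+\rho|D\mathcal LV|+|V-w|\big)\le C\big(\mu(B_4\setminus\Gamma_0)+\kappa\big)\le C\varepsilon/A. \tag{13}$$
Furthermore, $|\mathcal L\partial_kV|\le|D\mathcal LV|+C\kappa(|D^2V|+|DV|)$. By (12), (13) and $\kappa A^2\le\varepsilon$,
$$\int_W\big(V|\mathcal L\partial_kV|+|DV||\mathcal LV|\big)\le C\varepsilon\qquad(k=1,\dots,d). \tag{14}$$

Let $\zeta_0$ be a cutoff function supported in $\operatorname{Int}B_3$ and equal to $1$ on $B_2$. For $\gamma>0$, the function $\zeta_0^2(V-\gamma)^+$ has compact support in $W$. Multiply $\mathcal LV$ by it, integrate by parts, and let $\gamma\to0$. Since $V\le C$ and $\int_W|\mathcal LV|\le C$, we obtain
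$$\int_{B_2}|DV|^2\le C. \tag{15}$$

*Step 3: the gradient is small where $V$ is small.* Let $\zeta$ be a cutoff function supported in $\operatorname{Int}B_2$ and equal to $1$ on $B_1$. Put $\Theta=\zeta^2V/(V+\varepsilon)$, and let $\mathcal L^*$ be the formal adjoint of $\mathcal L$. On $W\cap B_2$, direct calculation and then Young's inequality give
$$\begin{aligned}
\mathcal L^*\Theta&\le-\frac{2c\,\varepsilon\zeta^2|DV|^2}{(V+\varepsilon)^3}+\frac{C\varepsilon\zeta|DV|}{(V+\varepsilon)^2}+C+\frac{|\mathcal LV|}\varepsilon\\
&\le-\frac{c\,\varepsilon\zeta^2|DV|^2}{(V+\varepsilon)^3}+C+\frac{|\mathcal LV|}\varepsilon .
\end{aligned} \tag{16}$$

Let $v=\partial_kV$ and $\gamma>0$. The function $t\mapsto(|t|-\gamma)^+$ is convex and $1$-Lipschitz. So Kato's inequality $\mathcal L(|v|-\gamma)^+\ge-|\mathcal Lv|$ holds in distributions on $W$. The set $\{|v|\ge\gamma\}\cap\operatorname{supp}\zeta$ is compact in $W$, so we may test against $\Theta$. Since $\Theta\le V/\varepsilon$, (14) gives
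$$\int_W(|v|-\gamma)^+\,\mathcal L^*\Theta\ge-\int_W\Theta|\mathcal Lv|\ge-C.$$
Insert (16), and bound the resulting positive terms by (14) and (15). Then let $\gamma\to0$ and sum over $k$. This yields
$$\int\frac{\varepsilon\zeta^2|DV|^3}{(V+\varepsilon)^3}\le C.$$
Hence $\int_{\{V\le\varepsilon\}}\zeta^2|DV|^3\le C\varepsilon^2$. By Hölder's inequality,
$$\int_{\{V\le\varepsilon\}}\zeta^2|DV|^2\le C\varepsilon^{4/3}. \tag{17}$$

*Step 4: the mass of $\mu$ is small.* The function $\beta_\varepsilon(V)$ is smooth on $\operatorname{Int}B_3$, because it vanishes near $\Gamma_0$. By (13) it is within $C\varepsilon$ of $w$ in $L^1(B_2)$. Using (13) and (17), we find
$$\begin{aligned}
1\le\int\zeta^2d\mu&=\int w\,\mathcal L^*(\zeta^2)-\int h\zeta^2
\le\int\zeta^2\mathcal L\beta_\varepsilon(V)+C\varepsilon\\
&\le\frac C\varepsilon\int_{\{V\le\varepsilon\}}\zeta^2|DV|^2+\int_W|\mathcal LV|+C\varepsilon\le C\varepsilon^{1/3}.
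\end{aligned}$$
This is false for small $\varepsilon$. ∎

From now on $\varepsilon$ is fixed as in Lemma 3.3. Constants remain independent of $A$.

**Lemma 3.4 (Successor balls).** Let $A$ be large enough, depending only on $d,\mathcal L,U$. Let $B(z,r)$ be balanced with error at most $\varepsilon/A^2$. Then there is a Borel set $Y\subset\Gamma\cap B(z,5r)$ with
$$\mu(Y)\ge cA^{-1}\mu(B(z,r)),$$
such that every $x\in Y$ is the center of a balanced ball $B(x,t)$ satisfying
$$t\le r/\Lambda,\qquad q(x,t)\ge2q(z,r),\qquad t\,q(x,t)\le CA^{-7/5}\,r\,q(z,r). \tag{18}$$
◀

*Proof.* Write $q_0=q(z,r)$. For $y\in H$, let $s=s(y)$ be the largest radius in $\mathcal R\cap(0,r]$ with $q(y,s)\ge Aq_0$. By (6) and (10),
$$s\le Cr/A. \tag{19}$$
For large $A$ we thus have $\Lambda^2s\le r$. Maximality of $s$ then gives
$$\mu(B(y,\Lambda^2s))\le C\mu(B(y,s)).$$
By the $5r$-covering theorem, there is a disjoint family of such balls $B(y,s)$ with total mass at least $c\mu(H)$. In view of Lemma 3.3, it suffices to show that in each of them the points $x$ with the required property carry at least half of the mass.

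Fix one ball $B(y,s)$. Let $t\le t'\le\Lambda s$ be radii in $\mathcal R$, and let $\lambda>0$. Consider the set of $x\in B(y,s)$ with
$$\mu(B(x,t))\le\lambda(t/t')^d\mu(B(x,t')).$$
Take a maximal $t$-separated subset $\{x_l\}$ of it. The balls $B(x_l,t)$ cover the set. The balls $B(x_l,t')$ lie in $B(y,\Lambda^2s)$ and overlap at most $C(t'/t)^d$ times. So the set has mass at most $C\lambda\mu(B(y,s))$.

Take $\lambda=c(t/s)^{1/4}$ with $c$ small, and sum over all pairs $(t,t')$. The sum converges, since $\sum_i(i+1)\Lambda^{-i/4}<\infty$. On a subset of $B(y,s)$ carrying at least half of its mass, we obtain
$$q(x,t')\le C\Big(\frac st\Big)^{1/4}\frac{t'}t\,q(x,t)\qquad(t\le t'\le\Lambda s,\ \ t,t'\in\mathcal R). \tag{20}$$
After removing a null set we may assume $x\in\Gamma\setminus E$.

Since $B(x,\Lambda s)\supset B(y,s)$, we have $q(x,\Lambda s)\ge\Lambda^{1-d}Aq_0\ge2q_0$. By (9) there is a smallest $t_1\in\mathcal R$ with $q(x,t_1)\ge2q_0$, and $t_1\le\Lambda s$. Applying (20) with $t=t_1/\Lambda$ gives
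$$q(x,t')\le C\Big(\frac s{t_1}\Big)^{1/4}\frac{t'}{t_1}\,q_0\qquad(t_1\le t'\le\Lambda s,\ \ t'\in\mathcal R). \tag{21}$$
The choice $t'=\Lambda s$ shows that
$$s/t_1\ge cA^{4/5}. \tag{22}$$

Let $t_2$ be the first of the radii $t_1,\Lambda t_1,\dots,s$ for which $q(x,\Lambda t_2)\le\Lambda^3q(x,t_2)$. If there is none, put $t_2=\Lambda s$. In both cases $q(x,t_2)\ge2(t_2/t_1)^3q_0$. Comparing with (21), we get
$$(t_2/t_1)^2\le C(s/t_1)^{1/4}. \tag{23}$$
For large $A$, (22) and (23) exclude $t_2=\Lambda s$.

Along $\mathcal R$, the density $q(x,\cdot)$ is less than $2q_0$ below $t_1$ and increases from $t_1$ to $t_2$. So $B(x,t_2)$ is balanced and satisfies the first two inequalities in (18). Finally, (21), (23), (22) and (19) give
$$t_2\,q(x,t_2)\le C\Big(\frac s{t_1}\Big)^{1/4}\Big(\frac{t_2}{t_1}\Big)^2t_1q_0\le C\Big(\frac{t_1}s\Big)^{1/2}s\,q_0\le CA^{-7/5}rq_0. \qquad ∎$$

Restricting to $Y$ costs a factor $A$ in mass, while (18) gains a factor $A^{7/5}$. The surplus allows us to avoid a prescribed polar set.

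**Proposition 3.2 (Removability).** Assume (5). If $\mu(E)=0$ and $E_\infty$ is polar, then $\mu=0$. In particular, $\mu=0$ if $E$ is polar. ◀

*Proof.* The second assertion follows from the first and Lemma 3.1. For the first, suppose that $\mu\ne0$. Let $\nu$ be a finite measure satisfying (3) on $E_\infty$. Fix a large $A$, depending only on $d,\mathcal L,U$.

*The first ball.* Since $\mu$ is singular, $q(z,t)/t\to\infty$ as $t\to0$ for $\mu$-almost every $z$. Choose such a point $z_0\in\Gamma\setminus E$. By (9), there are arbitrarily small $t_1\in\mathcal R$ such that $q(z_0,t_1)\ge t_1$ and $q(z_0,s)\le q(z_0,t_1)$ for all smaller $s\in\mathcal R$.

Starting from $t_1$, multiply the radius by $\Lambda$ until $q(z_0,\Lambda t)\le\Lambda^3q(z_0,t)$. Each radius $t$ reached satisfies
$$q(z_0,t)\ge(t/t_1)^3q(z_0,t_1)\ge t^3/t_1^2.$$
The density $q(z_0,\cdot)$ is bounded near $0$. Hence, for small $t_1$, the procedure stops at a radius that tends to $0$ with $t_1$. The resulting balls are balanced and their errors tend to $0$. Choose one, $B(z_0,r_0)$, with error at most $\varepsilon/A^2$.

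*The iteration.* Choose $I>0$ with $\nu(B(z_0,7r_0))\le Ir_0^{d-2}$. We construct balanced balls $B(z_k,r_k)$, each a successor of the previous one in the sense of Lemma 3.4, such that
$$\nu(B(z_k,7r_k))\le2^{-k}I\,r_k^{d-2}. \tag{24}$$
By (18) the errors decrease, so Lemma 3.4 applies at every step. Write $m_k=r_kq(z_k,r_k)$.

Given the $k$th ball, Besicovitch's maximal inequality (Mattila (1995), Theorem 2.19) gives, for $R>0$,
$$\mu\{x\in B(z_k,5r_k):\ \nu(B(x,t))>R\,\mu(B(x,t))\text{ for some }t\le r_k\}\le\frac CR\,2^{-k}I\,r_k^{d-2}.$$
The set $Y$ of Lemma 3.4 has mass at least $cA^{-1}m_kr_k^{d-2}$. So, with $R_k=CA2^{-k}I/m_k$ and $C$ large, there is $z_{k+1}\in Y$ such that
$$\nu(B(z_{k+1},t))\le R_k\,\mu(B(z_{k+1},t))\qquad(t\le r_k). \tag{25}$$
Let $B(z_{k+1},r_{k+1})$ be its balanced ball. By (25), balancedness and (18),
$$r_{k+1}^{2-d}\,\nu(B(z_{k+1},7r_{k+1}))\le CR_km_{k+1}\le CA^{-2/5}2^{-k}I.$$
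We take $A$ so large that $CA^{-2/5}\le1/2$. Then (24) holds for $k+1$.

*The limit point.* The centers converge to a point $z_*\in\Gamma$ with $|z_*-z_k|\le6r_k$. We have
$$q(z_*,7r_k)\ge7^{1-d}q(z_k,r_k)\ge7^{1-d}2^kq(z_0,r_0).$$
By (6), $z_*\in E_\infty$.

For $r_{k+1}\le t\le r_k/7$, the ball $B(z_*,t)$ lies in $B(z_{k+1},7t)$. For $r_k/7\le t\le r_k$, it lies in $B(z_k,7r_k)$. By (25), (24) and (10),
$$\int_{r_{k+1}}^{r_k}t^{1-d}\nu(B(z_*,t))\,dt\le CR_k\int_0^{r_k}q(z_{k+1},t)\,dt+C2^{-k}I\le CA2^{-k}I.$$
The sum over $k$ is finite. This contradicts (3) at $z_*$. ∎

### 3.4 The Necessary and Sufficient Condition

Let $\tau^\xi_n$ be the first time at which $Z$ enters $\mathcal S^\xi_n$. We set $\tau^\xi_n=\infty$ if this does not happen before explosion.

**Theorem 3.2 (Piecewise classical viscosity solution with an exceptional set).** Let Assumption 2.1 hold, let $d\ge1$, and let $u$ be a candidate, with finitely or infinitely many switches. The following are equivalent.

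**(a)** The family $u$ is a viscosity solution of (1).

**(b)** Condition (R) holds, and every $\mathcal D^\xi_n$ is polar.

**(c)** Condition (R) holds, and for every $(\xi,n)$:

- **(c1)** $\mathbb P_z\big(\tau^\xi_n<\infty,\ Z_{\tau^\xi_n}\in\mathcal D^\xi_n\big)=0$ for all $z\in\mathcal C^\xi_n$;
- **(c2)** $\mathcal D^\xi_n\cap\mathcal T^\xi_n$ is polar;
- **(c3)** $\mathcal D^\xi_{n,\infty}$ is polar.

If $d\le2$, condition (c3) may be omitted. ◀

Condition (c2) is automatic when there are no ties, and (c3) is automatic for locally Lipschitz candidates.

*Proof.* By Theorem 3.1, (a) implies (b) and (c). Conversely, assume (b), or (c), or $d\le2$ and (c) without (c3).

Call $u^\xi_n$ *regular at $z$* if, on a neighborhood of $z$, it belongs to $W^{2,p}$ for all $p<\infty$. We show that every component is regular everywhere. It is then $C^1$, and Proposition 3.1 gives (a).

Derivatives of Sobolev functions agree a.e. where the functions agree. So on any open set where $u^\xi_n$ is regular, Lemma 2.1(i) shows that $F_\xi[u^\xi_n]$ equals, at almost every point, either $0$ or one of the finitely many functions (2). Consequently,
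$$\mathcal Lu^\xi_n\text{ is essentially bounded on every bounded open set on which }u^\xi_n\text{ is regular.} \tag{26}$$

We use induction on $j=j^\xi_n(z)$, simultaneously for all $(\xi,n)$. If $j=0$, then $z\in\mathcal C^\xi_n$ and there is nothing to prove. Let $j\ge1$.

(i) Suppose that we are in case (c), possibly without (c3) if $d\le2$, and that $z\notin\mathcal T^\xi_n$. There is exactly one $\eta$ with $z\in\mathcal S^{\xi\eta}_n$. By Lemma 2.1(ii) and induction, $u^\eta_{n-1}$ is regular on a small ball $U$ centered at $z$. Put
$$w=u^\xi_n-u^\eta_{n-1}+K.$$
For small $U$ no other switch is active in $U$, so $\Omega=\mathcal C^\xi_n\cap U$. By (26), a positive multiple of $w$ satisfies (5). Since $u^\eta_{n-1}\in C^1(U)$, we have $E\subset\mathcal D^\xi_n$ and $E_\infty\subset\mathcal D^\xi_{n,\infty}$.

An exit from $\Omega$ at a point of $\Gamma$ occurs at time $\tau^\xi_n$. Hence (c1) and Lemma 3.2(i) give $\mu(E)=0$. Then $\mu=0$, by Proposition 3.2 if (c3) holds and by Lemma 3.2(ii) if $d\le2$. So $\mathcal Lw\in L^\infty(U)$, and $u^\xi_n$ is regular at $z$.

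(ii) In the remaining cases, take $\psi_{\eta,m}$ and $U$ from Lemma 2.1(i). We claim that $\mathcal D^\xi_n\cap U$ is polar. Under (b) this is assumed. Under (c), every point of $U$ has index at most $j$. Thus the induction hypothesis and (i) give $\mathcal D^\xi_n\cap U\subset\mathcal T^\xi_n$, and (c2) applies.

Put $w=u^\xi_n-\psi_{\eta,m}$. On $\Omega=U\cap\{w>0\}$ the index is less than $j$, so $u^\xi_n$ is regular there. By (26), a positive multiple of $w$ satisfies (5). Its set $E$ lies in $\mathcal D^\xi_n\cap U$ and is therefore polar. Proposition 3.2 gives $\mu=0$. Hence $\mathcal Lw\in L^\infty(U)$, and $u^\xi_n$ is regular at $z$. ∎

## 4 Application to Examples

### 4.1 Pair Trading with Several Spreads

Consider the following $d$-dimensional version of the model of Suzuki (2021, 2025). The normalized spreads satisfy
$$dZ^i_t=-\theta_iZ^i_t\,dt+\sqrt{\theta_i}\,dW^i_t\qquad(i=1,\dots,d),$$
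where $\theta_i>0$ and the Brownian motions have a nonsingular correlation matrix. The regimes are the positions $\xi\in\{-1,0,1\}^d$. One switch changes one coordinate by one unit. With volatilities $\sigma_i>0$ and risk aversion $\lambda\ge0$, the reward is
$$f(z,\xi)=-\sum_i\xi_i\sqrt{\theta_i}\,\sigma_iz_i-\lambda\Big(\sum_i\frac{\xi_i\sigma_i}{\sqrt{\theta_i}}z_i\Big)^2.$$

From $\xi=0$, the reference region for opening a position in spread $i$ depends only on $z_i$. Two such regions for different spreads intersect whenever both are nonempty. So the disjointness assumption recalled in Remark 3.1 then fails.

Assumption 2.1 holds, and Theorem 3.2 applies for every $d$. With two spreads, a candidate satisfying (R) is a viscosity solution once it is differentiable on the tie sets and almost surely at the exit points. With three or more spreads, the same test is valid for locally Lipschitz candidates.

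### 4.2 Candidates That Are Not Solutions

Both counterexamples use one construction. Let $g$ be smooth with $0\le g\le\delta K$. Let $S$ be a nonempty closed set on which $g=0$. Put
$$w(z)=\mathbb E_z\int_0^{\sigma}e^{-\delta t}g(Z_t)\,dt, \tag{27}$$
where $\sigma$ is the smaller of the entrance time into $S$ and the explosion time. Then $0\le w\le K$, and $\delta w-\mathcal Lw=g$ holds classically off $S$. Let $\bar w$ be defined in the same way with $S$ replaced by $\emptyset$.

**Lemma 4.1 (A false candidate).** Suppose that $w$ is continuous, $w\not\equiv0$ and $\{w=0\}=S$. Allow at least one switch, and take
$$\mathbb I=\{0,1\},\qquad\mathcal A(\xi)=\{1-\xi\},\qquad f(\cdot,0)=g-\delta K,\qquad f(\cdot,1)=0.$$
Put $u^1_n=0$ for all $n$, $u^0_n=w-K$ for $n\ge1$, and $u^0_0=\bar w-K$. Then $u$ is a bounded candidate that satisfies (R) and has no ties, but it is not a viscosity solution. ◀

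*Proof.* The obstacle of regime $1$ is at most $-K$, so its continuation region is $\mathbb R^d$. For $n\ge1$ the obstacle of regime $0$ is $-K$, so its switching region is $S$. The required equations hold on the continuation regions. The only nonempty sets $\mathcal O$ are
$$\mathcal O^{01}_{n,1}=S\subset\{g=0\}=\mathcal Q^{01}_1,$$
so (R) holds. There are no ties, because each $\mathcal A(\xi)$ is a singleton.

If $u$ were a viscosity solution, Theorem 3.1 would give $w\in W^{2,p}_{\rm loc}$ with $\delta w-\mathcal Lw\ge g\ge0$. The nonnegative function $w$ has a zero, so the strong maximum principle would give $w\equiv0$. ∎

**Theorem 4.1 (Nonpolar sets cannot be exempted).** Let $\mathcal L$ satisfy Assumption 2.1, and let $N\subset\mathbb R^d$ be a nonpolar Borel set. Then there is a two-regime problem with smooth bounded rewards, and a bounded candidate that satisfies (R) and is differentiable outside $N$, but is not a viscosity solution. ◀

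*Proof.* If $d=1$, let $S$ be a single point of $N$. If $d\ge2$, Choquet's capacitability theorem gives a nonpolar compact subset of $N$, and we take $S$ inside it from Lemma 2.5.

Choose $g$ with zero set exactly $S$. The function (27) is positive and smooth off $S$. It tends to $0$ at every point of $S$, because these points are regular. Now apply Lemma 4.1. ∎

For $d\ge2$ there are nonpolar compact sets of zero $\mathcal H^{d-1}$ measure. So pasting almost everywhere with respect to surface measure is not sufficient for general candidates.

**Theorem 4.2 (Almost sure pasting is not sufficient for $d\ge3$).** Let $d\ge3$ and $\mathcal L=\frac12\Delta$. There is a two-regime problem with smooth bounded rewards, and a bounded candidate that satisfies (R), (c1) and (c2), but is not a viscosity solution. ◀

*Proof.* First let $d=3$. Let $D$ be the domain of Lemma 2.4, with harmonic measure $\omega$. Take $S=\mathbb R^3\setminus D$ and a nonzero $g\in C_c^\infty(D)$ with $0\le g\le\delta K$. Since $D$ is connected and regular, the function $w$ in (27) is continuous and positive exactly on $D$. Thus Lemma 4.1 applies, and only (c1) remains to be checked.

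Let $G$ be the Green function of $D$ with the same pole as $\omega$, extended by zero. By the maximum principle, $w\le C'G$ near $\partial D$ for some constant $C'$. On a small ball centered at a boundary point, $G$ satisfies (5), and its defect measure is a constant multiple of $\omega$.

For $\omega$-almost every $z$, Lemma 2.4 gives $\alpha>0$ such that $\omega(B(z,t))\le t^{2+\alpha}$ for all small $t$. By (7),
$$\max_{B(z,t)}w=O\big(t^{1+\alpha}+t^2\big)=o(t).$$
So $w$ is differentiable at $z$. The exit distributions from all points of $D$ are equivalent to $\omega$, and (c1) follows.

For $d>3$, regard $g$ and $w$ as functions of the first three coordinates and take $S=(\mathbb R^3\setminus D)\times\mathbb R^{d-3}$. Those three coordinates of $Z$ form a three-dimensional Brownian motion, so the same conclusions hold. ∎

**Remark 4.1 (Ties).** Condition (c2) cannot be omitted in any dimension. Take $\mathcal L=\frac12\Delta$, $n=\infty$ and $\mathbb I=\{-1,0,1\}$, with $\mathcal A(0)=\{\pm1\}$ and $\mathcal A(\pm1)=\emptyset$. Let $f(z,\pm1)=\pm\delta z_1$ and $f(z,0)=-\delta K$. The candidate $u^{\pm1}=\pm z_1$, $u^0=|z_1|-K$ satisfies (R), (c1) and (c3). It is not $C^1$, so by Theorem 3.1 it is not a viscosity solution. ◀

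## 5 Conclusion

For a nondegenerate diffusion with smooth coefficients, we have characterized the piecewise classical candidates that solve the switching system in the viscosity sense. The characterization holds in every dimension, for any finite set of regimes and admissible transitions, and for finitely or infinitely many switches. The structural assumption of Suzuki (2025) is replaced by the necessary condition (R). Pasting at every free boundary point is replaced by differentiability outside a polar set, and polar sets are exactly the Borel sets that can be exempted in all problems.

Away from ties, pasting at almost every exit point suffices for all candidates satisfying (R) precisely in dimensions one and two. For locally Lipschitz candidates it suffices in every dimension.

These results verify a given candidate and do not compute the free boundaries. We have not treated exceptional sets for degenerate diffusions or processes with jumps.
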